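# EXISTENCE OF GENERAL (H, η)-MONOTONE OPERATORS AND LIPSCHITZ BIJECTIONS BETWEEN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the infinite-dimensional Banach spaces $X$ that carry a single valued, everywhere defined general $(H,\eta)$-monotone operator, where $\|\eta(x,y)\|\le\gamma\|x-y\|$ and $H$ is strongly $\eta$-monotone but not necessarily continuous. They are exactly the spaces for which there is a continuous bijection from $X^*$ onto $X$. These include all separable and all reflexive spaces, but not $\ell_\infty$. The main step shows that if one infinite-dimensional Banach space admits a continuous bijection onto another, then it admits a Lipschitz bijection onto it. For separable spaces this bijection can also be taken of class $C^1$.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 46B80, 46T20, 54C10.

*Key words and phrases.* General $(H,\eta)$-monotone operator, Proximal mapping, Lipschitz bijection, Condensation.

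## 1. Introduction

Resolvent methods for variational inclusions depend on inverting an operator of the form $H+\lambda T$. Fang, Huang and Thompson [7] studied this for $(H,\eta)$-monotone operators in Hilbert spaces, and Xia and Huang [18] for $H$-monotone operators in Banach spaces. Alimohammady and Roohi [1] combined the two settings. Their Theorems 3.8–3.10 show that the proximal mapping $(H+\lambda T)^{-1}:X^*\to X$ is Lipschitz when $\eta$ is Lipschitz and one of $H$, $T$ is strongly $\eta$-monotone. These theorems allow any Banach space and assume no continuity of $H$, but the examples in [1] are on the real line. An operator whose domain is a single point satisfies the hypotheses trivially. We therefore ask: *on which Banach spaces can they be satisfied by an ordinary mapping $T:X\to X^*$?*

For $\eta(x,y)=x-y$ the geometry of $X$ matters, and $\ell_p$ is excluded when $p>2$ (Example 4.4). We show that for general $\eta$ the geometry plays no part. The necessary and sufficient condition is that $X^*$ admit a continuous bijection onto $X$, and this depends only on the densities of the two spaces.

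The proof rests on a theorem that seems to be new: between infinite-dimensional Banach spaces, the existence of a continuous bijection implies the existence of a Lipschitz bijection. Nothing is required of the inverse. The closest earlier results are the following.

(a) Kadec [10] and Toruńczyk [17] proved that infinite-dimensional Banach spaces of equal density are homeomorphic. Pytkeev [14] and Osipov and Pytkeev [13] constructed continuous bijections onto the Hilbert cube and onto Banach spaces. These results give no modulus of continuity.

(b) Bates [2] proved that every infinite-dimensional Banach space has a Lipschitz $C^1$ surjection onto every separable Banach space, and a $C^\infty$ surjection if it is superreflexive. His maps are far from injective. When both spaces are separable and infinite-dimensional, we obtain bijections with the same smoothness.

We borrow the nested bump functions from Bates. From [13, 14] we take the idea of sending most of the domain injectively to a thin set and using a small closed set to cover what remains. Our task is to make the two parts fit exactly, in an arbitrary target space, under a Lipschitz bound.

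Section 2 contains definitions, quoted results and two lemmas. The bijections are constructed in Section 3, and the question is answered in Section 4. Section 5 shows that, by contrast, the hypotheses of the existence theorem [1, Theorem 4.7] hold only in spaces isomorphic to Hilbert spaces.

## 2. Preliminaries

The letters $X$ and $Y$ always denote real infinite-dimensional Banach spaces. We write $\operatorname{dens}$ for the least cardinality of a dense subset, $\operatorname{card}$ for cardinality, and $\mathfrak c=2^{\aleph_0}$. As in [1], a mapping $\eta:X\times X\to X$ is called *$\gamma$-Lipschitz* if $\|\eta(x,y)\|\le\gamma\|x-y\|$ for all $x,y$.

**Definition 2.1.** [1] Let $H:X\to X^*$ be a mapping and $T:X\multimap X^*$ a set-valued mapping.

(a) $T$ is *$\beta$-strongly $\eta$-monotone*, where $\beta>0$, if $\langle x^*-y^*,\eta(x,y)\rangle\ge\beta\|x-y\|^2$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is *$\eta$-monotone* if this holds with $\beta=0$. The same terms apply to $H$.

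(b) $H$ is *strictly $\eta$-monotone* if $\langle H(x)-H(y),\eta(x,y)\rangle>0$ for $x\ne y$.

(c) $T$ is *general $(H,\eta)$-monotone* if it is $\eta$-monotone and $H+\lambda T$ has range $X^*$ for each $\lambda>0$.

**Definition 2.2.** A triple $(\eta,H,T)$ is *admissible on $X$* if

(a) $\eta$ is $\gamma$-Lipschitz for some $\gamma$, $H$ is strictly $\eta$-monotone, and $T$ is general $(H,\eta)$-monotone;

(b) at least one of $H$, $T$ is strongly $\eta$-monotone;

(c) $T$ is single valued and defined on all of $X$.

Conditions (a) and (b) say that the hypotheses of one of [1, Theorems 3.8–3.10] hold.

**Definition 2.3.** Let $\kappa$ be an infinite cardinal. A set $E\subseteq X$ is *$\kappa$-Lusin* if it is the image, under a continuous injection, of a completely metrizable space of density at most $\kappa$.

We use the following known facts.

**Proposition 2.4.**

(a) [10, 17] *Infinite-dimensional Banach spaces of the same density are homeomorphic. If $M$ is a noncompact, completely metrizable absolute retract of density $\kappa$, then $M^{\mathbb N}$ is homeomorphic to $\ell_2(\kappa)$.*

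(b) [5] *Every metric space has a base which is a countable union of families of pairwise disjoint open sets.*

(c) [11, 3.8 and 3.11] *A continuous map from a subset of a metric space into a complete metric space extends continuously to a $G_\delta$ set. A $G_\delta$ subset of a completely metrizable space is completely metrizable.*

(d) [11, 13.7 and 15.1] *A subset of a separable Banach space is $\aleph_0$-Lusin if and only if it is Borel.*

(e) [6, 16] *If $X$ is an Asplund space, in particular if it is reflexive, then $\operatorname{dens}X^*=\operatorname{dens}X$. If $X$ is not Asplund, then $\operatorname{dens}X^*\ge\mathfrak c$.*

(f) [6, 9] *The space $c_0$ has an equivalent norm which is $C^\infty$ away from $0$. Every normalized basic sequence $(\xi_n)$ in a superreflexive space satisfies $\|\sum a_n\xi_n\|\le K(\sum|a_n|^s)^{1/s}$ for some $K$ and some $s>1$.*

The next lemma is the classical Lusin scheme argument (compare [11, 7.9]).

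**Lemma 2.5.** *Suppose that $M$ is a complete metric space of density at most $\kappa$, and that $0<\delta_n\to0$. Then there are partitions $\mathcal P_n$ of $M$ into at most $\kappa$ nonempty sets of diameter at most $\delta_n$, each refining the preceding one, such that every decreasing sequence $P_n\in\mathcal P_n$ has nonempty intersection.*

*Proof.* Let $F=\bigcup_iF_i$, where $\emptyset=F_0\subseteq F_1\subseteq\cdots$ are closed. Cover $M$ by open sets $U_\alpha$, $\alpha<\kappa$, of diameter at most $\delta_n$. The nonempty sets of the form
$$(F_i\setminus F_{i-1})\cap\Big(U_\alpha\setminus\bigcup_{\alpha'<\alpha}U_{\alpha'}\Big)$$
partition $F$. They are $F_\sigma$ sets, and their closures lie in $F$.

Apply this to $M$ to get $\mathcal P_1$, and to each member of $\mathcal P_{n-1}$ to get $\mathcal P_n$. A decreasing sequence then satisfies $\overline{P_{n+1}}\subseteq P_n$, so it has a common point by completeness. ∎

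Transporting these partitions by a continuous injection, we see that every $\kappa$-Lusin set $E\subseteq X$ has a *scheme*. By this we mean a sequence of successively finer partitions $\mathcal P_n$ of $E$, each with at most $\kappa$ members, such that every decreasing sequence $P_n\in\mathcal P_n$ has nonempty intersection and norm diameters tending to $0$.

**Lemma 2.6.** *There is a linearly independent family $(e_\alpha)_{\alpha\in\Gamma}$ of unit vectors in $X$, with $\operatorname{card}\Gamma=\operatorname{dens}X$ and dense linear span $L$, having the following property. Let $L_m$ be the set of vectors of $L$ with at most $m$ nonzero coordinates. Then each coordinate of any $x\in L_m$ has absolute value at most $3^m\|x\|$.*

*Proof.* Let $\{z_\alpha:\alpha<\operatorname{dens}X\}$ be dense, let $X_\alpha$ be the closed span of $\{z_{\alpha'}:\alpha'<\alpha\}$, and put $\Gamma=\{\alpha:z_\alpha\notin X_\alpha\}$. For $\alpha\in\Gamma$, Riesz's lemma gives a unit vector $e_\alpha\in X_\alpha+\mathbb Rz_\alpha$ with $\operatorname{dist}(e_\alpha,X_\alpha)\ge1/2$. By transfinite induction, $X_\alpha$ is the closed span of the $e_{\alpha'}$ with $\alpha'<\alpha$. Hence $L$ is dense, which forces $\operatorname{card}\Gamma=\operatorname{dens}X$.

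Let $x=\sum_{i=1}^ma_ie_{\alpha_i}$ with $\alpha_1<\dots<\alpha_m$. Then $|a_m|\le2\|x\|$, so $\|x-a_me_{\alpha_m}\|\le3\|x\|$. Induction on $m$ gives the estimate, and with it linear independence. ∎

## 3. Lipschitz bijections

In this section $\kappa=\operatorname{dens}Y$, and we treat two cases together.

(I) A continuous bijection $\Phi:Y\to X$ is given.

(II) $X$ and $Y$ are separable.

In both cases $\operatorname{dens}X\le\kappa$. Fix a $2$-Lipschitz $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma 3.1.** *The following objects exist.*

(a) *A norm $|\cdot|\le\|\cdot\|$ on $Y$, a number $\sigma\in(0,1]$, and vectors $u_\alpha$, $\alpha<\kappa$, with $\|u_\alpha\|\le1$ and $|u_\alpha-u_{\alpha'}|\ge\sigma$ for $\alpha\neq\alpha'$.*

(b) *A sequence of families $\mathcal V_n$, each consisting of at most $\operatorname{dens}X$ pairwise disjoint open subsets of $Y$ and each repeated infinitely often, such that for $y\ne y'$ some $V\in\mathcal V:=\bigcup_n\mathcal V_n$ contains $y$ but not $y'$.*

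(c) *For each $V\in\mathcal V$, a $1$-Lipschitz function $\varphi_V:Y\to[0,1]$ with $V=\{\varphi_V>0\}$.*

*In case (I) we may require that the sets $\Phi(V)$ form a base of $X$.*

*In case (II) we may require that each $\mathcal V_n$ has one member, that $\chi(|\cdot|)$ and the $\varphi_V$ are $C^\infty$, and that the derivatives of $\varphi_V$ of each order are bounded uniformly in $V$. If $Y$ is also superreflexive, we may require that all derivatives of $\chi(|\cdot|)$ are bounded.*

*Proof.* In case (I), take $|\cdot|=\|\cdot\|$ and $\sigma=1/9$, and obtain the $u_\alpha$ by applying Lemma 2.6 to $Y$. Pull back by $\Phi$ a base of $X$ as in Proposition 2.4(b), and repeat each family infinitely often. Put $\varphi_V=\min\{1,\operatorname{dist}(\cdot,Y\setminus V)\}$.

In case (II), take unit functionals $\zeta_n\in Y^*$ which separate the points of $Y$. Take also unit functionals $\xi_n$ which vanish on the first $n$ terms of a fixed dense sequence, so that $\xi_n\to0$ weak\*. Then
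$$Qy=\big(\xi_1(y),\,2^{-1}\zeta_1(y),\,\xi_2(y),\,2^{-2}\zeta_2(y),\dots\big)$$
defines a bounded injective operator into $c_0$. It is not compact, since $Q^*$ maps the odd coordinate functionals to the $\xi_n$, which have no norm convergent subsequence.

Put $|y|=aN(Qy)$, where $N$ is a smooth equivalent norm on $c_0$ and $a>0$ is small. The unit ball of $Y$ is not totally bounded for $|\cdot|$, which gives (a). For (b) and (c), use the half-spaces $V=\{\pm\zeta_n>b\}$ with $b\in\mathbb Q$, and put $\varphi_V=\omega(\pm\zeta_n-b)$, where $\omega(t)=e^{-1/t}$ for $t>0$ and $\omega(t)=0$ otherwise.

If $Y$ is superreflexive, so is $Y^*$, and we take instead for $(\xi_n)$ a normalized basic sequence in $Y^*$. By Proposition 2.4(f) and duality, $Q$ is then bounded into $\ell_p$ for some even integer $p$. It is again injective and not compact. Let $N$ be the $\ell_p$ norm. The function $\chi(aN)$ has bounded support in $\ell_p$ and is a smooth function of the continuous polynomial $N^p$. Hence all its derivatives are bounded, and this persists after composition with $Q$. ∎

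From the family of Lemma 2.6 for $X$, choose distinct vectors $e_{n,V}$ for $n\ge1$ and $V\in\mathcal V_n$. Define
$$h_n(y)=\sum_{V\in\mathcal V_n}\varphi_V(y)e_{n,V},\qquad j(y)=\sum_{n\ge1}2^{-n^2}h_n(y).$$
This is a variant of Kowalsky's embedding into a power of a hedgehog (see [5]). A sum of $K$-Lipschitz maps, at most one of which is nonzero at each point, is $2K$-Lipschitz. Thus each $h_n$ is $2$-Lipschitz and bounded by $1$, and $j$ is bounded and Lipschitz. In case (II), $j$ is $C^\infty$.

The next lemma shows that $y$ can be recovered from $j(y)$ even after scaling and after adding a vector with few coordinates.

**Lemma 3.2.** *Suppose that $y\in V\in\mathcal V$, $t\in(0,1]$ and $m\ge1$. Then there is $\varepsilon>0$ such that*
$$\|x+tj(y)-x'-t'j(y')\|\ge\varepsilon$$
*for all $x,x'\in L_m$, $t'\in[0,1]$ and $y'\in Y\setminus V$.*

*Proof.* Choose a set $I$ of $2m+1$ indices $n$ with $V\in\mathcal V_n$, and put $a=t\varphi_V(y)\min_{n\in I}2^{-n^2}>0$. Since $9^N\sum_{n>N}2^{-n^2}\to0$, there is $N\ge\max I$ such that
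$$2\sum_{n>N}2^{-n^2}\le\varepsilon:=\tfrac12\,3^{-2m-2N}a.$$
Consider the vector
$$d=x-x'+\sum_{n\le N}2^{-n^2}\big(th_n(y)-t'h_n(y')\big)\in L_{2m+2N}.$$
For some $n\in I$, the coordinate of $x-x'$ at $e_{n,V}$ is zero. Since $\varphi_V(y')=0$, the coordinate of $d$ at $e_{n,V}$ is then at least $a$. Lemma 2.6 gives $\|d\|\ge2\varepsilon$. The terms with $n>N$ have total norm at most $\varepsilon$. ∎

**Lemma 3.3.** *Suppose that $F\subseteq Y$ is closed and that $v:F\to L_m$ and $w:F\to(0,1]$ are continuous. Then $g=v+wj$ is injective on $F$, and $X\setminus g(F)$ is $\kappa$-Lusin.*

*Proof.* Injectivity follows from Lemmas 3.1(b) and 3.2. In case (II), the second assertion follows from Proposition 2.4(d).

In case (I), define $\pi:g(F)\to X$ by $\pi(g(y))=\Phi(y)$. If $y\in F\cap V$, Lemma 3.2 shows that $y'\in V$ whenever $g(y')$ is close enough to $g(y)$. Since the sets $\Phi(V)$ form a base, $\pi$ is continuous. Extend it continuously to a $G_\delta$ set $G\supseteq g(F)$, and put
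$$M=\{(x,y)\in G\times Y:\pi(x)=\Phi(y)\}.$$
This set is closed in $G\times Y$, so it is completely metrizable, of density at most $\kappa$. Since $\Phi$ is bijective, the first projection maps $M$ bijectively onto $G$.

The set $M'=\{(g(y),y):y\in F\}$ is a closed subset of $M$ and projects onto $g(F)$. Hence $G\setminus g(F)$ is a continuous injective image of the completely metrizable space $M\setminus M'$.

Finally, $X\setminus G$ is an $F_\sigma$ set. It is therefore a countable disjoint union of differences of closed sets, each of which is completely metrizable. The topological sum of these sets and $M\setminus M'$ maps continuously and bijectively onto $X\setminus g(F)$. ∎

We now build a tree of balls in $Y$ whose branches will cover exactly the points missed by the rest of $Y$. The set to be covered depends on the tree, so the two are constructed together.

Put $q=\sigma/12$, $\delta_n=q^{n^2}$ and $B(z,R)=\{y:|y-z|<R\}$. For every $z$ and $R>0$,
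$$\text{the balls }B\big(z+\tfrac R2u_\alpha,\,3qR\big),\ \alpha<\kappa,\text{ are pairwise disjoint and lie in }B(z,R).\tag{3.1}$$
Fix pairwise disjoint balls $B(z_k,k/q)$, $k\ge1$.

**Construction 3.4.** Let $E_0=X$. By Lemma 2.5, choose a scheme $(\mathcal P^0_k)_k$ for $E_0$ in which the members of $\mathcal P_k^0$ have diameter at most $\delta_k$. At stage $n\ge1$, suppose that sets $E_m$ with schemes $(\mathcal P^m_k)_k$ are given for $0\le m<n$.

*Step 1: Cells.* The *cells of level $n$* are the nonempty sets $P^0\cap\dots\cap P^{n-1}$ with $P^m\in\mathcal P^m_n$. They form a partition $\mathcal C_n$ of $E_0\cap\dots\cap E_{n-1}$ with at most $\kappa$ members. Cells of different levels are regarded as distinct. For $n\ge2$, each $C\in\mathcal C_n$ lies in a unique cell $C^-\in\mathcal C_{n-1}$. Choose $x_C\in L$ within distance $2\delta_n$ of every point of $C$. For $n=1$ put $x_{C^-}=0$.

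*Step 2: Balls.* Choose distinct indices $\alpha(C)<\kappa$ for $C\in\mathcal C_n$. If $n=1$, take an integer $k\ge\max\{1,\|x_C\|\}$ and put
$$r_C=k,\qquad y_C=z_k+\tfrac{k}{2q}u_{\alpha(C)}.$$
If $n\ge2$, put
$$r_C=qr_{C^-},\qquad y_C=y_{C^-}+\tfrac12r_{C^-}u_{\alpha(C)}.$$
By (3.1) and induction, the balls $B(y_C,3r_C)$, $C\in\mathcal C_n$, are pairwise disjoint, and $B(y_C,3r_C)\subseteq B(y_{C^-},r_{C^-})$ for $n\ge2$. Define
$$\theta_C(y)=\chi\Big(\frac{|y-y_C|}{r_C}\Big),\qquad\theta_n=\sum_{C\in\mathcal C_n}\theta_C,\qquad v_n=\sum_{C\in\mathcal C_n}\theta_C\,(x_C-x_{C^-}).$$
We have $\{\theta_C>0\}\subseteq B(y_C,2r_C)$ and $r_C\ge q^{n-1}$. So the sets $\{\theta_C>0\}$ of level $n$ are at mutual distance at least $q^{n-1}$, and both sums have locally at most one nonzero term. Moreover, for $n\ge2$,
$$\theta_C(y)>0\ \Longrightarrow\ \theta_{C^-}(y)=1.\tag{3.2}$$

*Step 3: The next set.* Let $F_n$ be the set of those $y$ for which $\theta_n(y)=0$, and $\theta_C(y)=0$ for every cell $C$ of level less than $n$ with $x_C\notin L_n$. This set is closed. On $F_n$ define
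$$g_n=\sum_{k<n}v_k+\Big(\sum_{k<n}\delta_k(1-\theta_k)+\sum_{k\ge n}\delta_k\Big)j.$$
By (3.2), the first sum at $y\in F_n$ is a linear combination of the vectors $x_C$ with $C$ of level less than $n$ and $\theta_C(y)>0$. There are fewer than $n$ of these, all in $L_n$, so the sum lies in $L_{n^2}$. The coefficient of $j$ lies in $(0,1]$.

By Lemma 3.3, $g_n$ is injective and $E_n:=X\setminus g_n(F_n)$ is $\kappa$-Lusin. Choose a scheme $(\mathcal P^n_k)_k$ for $E_n$ and pass to stage $n+1$.

When all stages are complete, put
$$w=\sum_{n\ge1}\delta_n(1-\theta_n),\qquad f=\sum_{n\ge1}v_n+wj.$$

**Lemma 3.5.** *The map $f:Y\to X$ is well defined and Lipschitz. In case (II) it is $C^1$, and it is $C^\infty$ if $Y$ is also superreflexive.*

*Proof.* The function $\theta_C$ is $2/r_C$-Lipschitz. At level $1$ we have $\|x_C\|\le r_C$, so $v_1$ is $4$-Lipschitz. At level $n\ge2$ we have $\|x_C-x_{C^-}\|\le4\delta_{n-1}$, because $\emptyset\ne C\subseteq C^-$. Thus $v_n$ is bounded by $4\delta_{n-1}$ and is $16\delta_{n-1}q^{1-n}$-Lipschitz. Likewise $\delta_n\theta_n$ is $4\delta_nq^{1-n}$-Lipschitz. These bounds are summable. Since $w$ and $j$ are bounded and Lipschitz, $f$ is Lipschitz.

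In case (II), $\theta_n$ and $v_n$ are $C^\infty$. Suppose that the $k$-th derivative of $\chi(|\cdot|)$ is bounded by $M_k$. Then for $n\ge2$ the $k$-th derivatives of $v_n$ and $\delta_n\theta_n$ are bounded by $4M_k\delta_{n-1}q^{-k(n-1)}$, which is summable in $n$. Such a bound $M_k$ always exists for $k=1$, and it exists for all $k$ when $Y$ is superreflexive. Termwise differentiation completes the proof. ∎

**Lemma 3.6.** *The map $f$ is a bijection from $Y$ onto $X$.*

*Proof.* Put $Z=\{y:\theta_n(y)=1\text{ for all }n\}$ and $E=\bigcap_nE_n$.

If $y\notin Z$, then by (3.2) only finitely many $\theta_C(y)$ are nonzero, so $y\in F_n$ for all large $n$. Conversely, if $y\in F_n$, then $\theta_k(y)=0$ for all $k\ge n$, so $y\notin Z$ and $f(y)=g_n(y)$. Any two points of $Y\setminus Z$ lie in a common $F_n$. Hence $f$ maps $Y\setminus Z$ injectively onto $\bigcup_ng_n(F_n)=X\setminus E$.

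It remains to show that $f$ maps $Z$ bijectively onto $E$. Call a sequence $C_n\in\mathcal C_n$ a *chain* if $C_{n+1}^-=C_n$ for all $n$. We put both $Z$ and $E$ in bijection with the set of chains.

For $y\in Z$, let $C_n$ be the unique cell of level $n$ with $\theta_{C_n}(y)=1$. By (3.2) these cells form a chain. Two points with the same chain are at $|\cdot|$-distance at most $4r_{C_n}\to0$, so they coincide. Given any chain, we have $\|y_{C_{n+1}}-y_{C_n}\|\le r_{C_n}/2$, so the centres converge in norm to some $y$. The nesting of the balls gives $|y-y_{C_n}|\le r_{C_n}$ for all $n$. Thus $y\in Z$, and $y$ has the given chain.

Each $x\in E$ belongs to exactly one cell of each level, and these cells form a chain. Conversely, take a chain and write $C_n=\bigcap_{m<n}P^m_n$ with $P_n^m\in\mathcal P_n^m$. For fixed $m$, the sets $P^m_n$, $n>m$, decrease, because $P^m_{n+1}$ meets $P^m_n$. So they have a common point $x^m\in E_m$, and their diameters tend to $0$. Both $P^m_n$ and $P^0_n$ contain the nonempty set $C_n$, whence $x^m=x^0$. It follows that $x^0\in E$ and $\bigcap_nC_n=\{x^0\}$.

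Finally, if $y\in Z$ has the chain $(C_n)$, then $w(y)=0$ and the series $\sum v_n(y)$ telescopes. Hence $f(y)=\lim_nx_{C_n}=x^0$. So $f|_Z$ is the composition of the two bijections. ∎

Lemmas 3.5 and 3.6 prove the following theorem.

**Theorem 3.7.** *Suppose that $X$ and $Y$ are infinite-dimensional Banach spaces.*

(a) *If there is a continuous bijection from $Y$ onto $X$, then there is a Lipschitz bijection from $Y$ onto $X$.*

(b) *If $X$ and $Y$ are separable, then there is a Lipschitz bijection of class $C^1$ from $Y$ onto $X$. If $Y$ is also superreflexive, it can be taken of class $C^\infty$.*

**Corollary 3.8.** *If $\operatorname{dens}Y=\operatorname{dens}X$ or $\operatorname{dens}Y=\operatorname{card}X$, then there is a Lipschitz bijection from $Y$ onto $X$.*

*Proof.* By Theorem 3.7(a), it suffices to find a continuous bijection. In the first case use Proposition 2.4(a).

In the second case, let $J$ be the metric hedgehog with one spine $[0,1]$ for each unit vector $u\in X$. Then $\operatorname{dens}J=\operatorname{card}X$. Sending the point $t$ of the spine $u$ to $tu$ gives a continuous bijection of $J$ onto the closed unit ball $B_X$, and hence of $J^{\mathbb N}$ onto $B_X^{\mathbb N}$. Both $J$ and $B_X$ are complete noncompact absolute retracts. By Proposition 2.4(a), their countable powers are homeomorphic to $Y$ and $X$ respectively. ∎

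**Remark 3.9.** In general $C^1$ cannot be improved to $C^2$ in Theorem 3.7(b), since Hájek [8] proved that there is no $C^2$ surjection from $c_0$ onto $\ell_2$. We do not know whether, for spaces of equal density, the Lipschitz bijection can be chosen to be a homeomorphism.

## 4. General (H, η)-monotone operators

**Lemma 4.1.** *Suppose that $H:X\to X^*$ satisfies $\|H(x)-H(y)\|\ge2\|x-y\|$ for all $x,y$. Then $H$ is $1$-strongly $\eta$-monotone for some $\eta$ satisfying*
$$\eta(x,y)=-\eta(y,x),\qquad\|\eta(x,y)\|=\|x-y\|.\tag{4.1}$$

*Proof.* Put $\eta(x,x)=0$. Order each two-point set as $(x,y)$, and choose a unit vector $e\in X$ with $\langle H(x)-H(y),e\rangle\ge\|x-y\|$. Set $\eta(x,y)=\|x-y\|e=-\eta(y,x)$. ∎

**Theorem 4.2.** *For an infinite-dimensional Banach space $X$, the following are equivalent.*

(a) *There is an admissible triple on $X$.*

(b) *There is a continuous bijection from $X^*$ onto $X$.*

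(c) *There are a mapping $\eta$ satisfying (4.1) and a $1$-strongly $\eta$-monotone bijection $H:X\to X^*$.*

*For $\eta$ and $H$ as in* (c), *the triple $(\eta,H,\beta H)$ is admissible for every $\beta\ge0$.*

*Proof.* Assume (a). The mapping $G=H+T$ is onto, and it is $a$-strongly $\eta$-monotone for some $a>0$. Thus
$$a\|x-y\|^2\le\langle G(x)-G(y),\eta(x,y)\rangle\le\gamma\|G(x)-G(y)\|\,\|x-y\|.$$
So $G$ is bijective and $G^{-1}$ is Lipschitz, which gives (b).

Assume (b). By Theorem 3.7(a) there is a Lipschitz bijection $f:X^*\to X$. After multiplication by a positive constant, $f$ is $\frac12$-Lipschitz. Lemma 4.1 applied to $H=f^{-1}$ gives (c).

Assume (c). Then $\beta H$ is $\eta$-monotone, and $H+\lambda\beta H=(1+\lambda\beta)H$ is onto for every $\lambda>0$. This proves the last assertion, and hence (a). ∎

**Corollary 4.3.** *Let $\mu=\operatorname{dens}X$.*

(a) *If $X$ is separable or Asplund, in particular if it is reflexive or uniformly smooth, then there is an admissible triple on $X$.*

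(b) *The condition $\operatorname{card}X^*=\operatorname{card}X$ is necessary for the existence of an admissible triple. It is sufficient whenever $\mu^{\aleph_0}\le\max\{\mathfrak c,\mu^+\}$.*

(c) *If $X^*$ is separable, there is an admissible triple whose proximal mappings are all $C^1$. If $X$ is separable and uniformly smooth, they can be taken $C^\infty$.*

*Proof.* We begin with (b). Necessity follows from Theorem 4.2. For sufficiency, put $\kappa=\operatorname{dens}X^*\ge\mu$. If $\kappa>\mu$, then Proposition 2.4(e) gives $\kappa\ge\mathfrak c$, and so
$$\kappa\ge\max\{\mathfrak c,\mu^+\}\ge\mu^{\aleph_0}\ge\operatorname{card}X=\operatorname{card}X^*\ge\kappa.$$
Thus either $\kappa=\mu$ or $\kappa=\operatorname{card}X$, and Corollary 3.8 applies.

For (a), a separable space satisfies $\operatorname{card}X^*=\operatorname{card}X=\mathfrak c$, so (b) applies. An Asplund space satisfies $\kappa=\mu$, so Corollary 3.8 applies.

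For (c), take $f$ from Theorem 3.7(b) in the proof of Theorem 4.2. The proximal mappings of $(\eta,H,\beta H)$ are $x^*\mapsto f(x^*/(1+\lambda\beta))$. If $X$ is separable and uniformly smooth, then $X^*$ is separable and superreflexive. ∎

The cardinal inequality in (b) holds when $\mu\le\mathfrak c$ and when $\mu<\aleph_\omega$. It holds for every $\mu$ under the generalized continuum hypothesis. In these cases cardinality is the only obstruction.

**Example 4.4.** Let $X=\ell_p$ with $2<p<\infty$. It carries an admissible triple by Corollary 4.3. A standard averaging argument shows that it carries none with $\eta(x,y)=x-y$.

Indeed, $G=H+T$ would be everywhere defined and $a$-strongly monotone for some $a>0$. An everywhere defined monotone operator is locally bounded [15], so $\|G(x)\|\le K$ for $\|x\|\le\rho$, with some $K,\rho>0$. Let $(b_i)$ be the unit vector basis, and put $x_\epsilon=\rho n^{-1/p}\sum_{i\le n}\epsilon_ib_i$ for $\epsilon\in\{\pm1\}^n$. Pair the sign vectors that differ only in the $i$-th place. Strong monotonicity shows that the average over $\epsilon$ of $\langle G(x_\epsilon),\rho n^{-1/p}\epsilon_ib_i\rangle$ is at least $a\rho^2n^{-2/p}$. Summing over $i$ gives $K\rho\ge a\rho^2n^{1-2/p}$, which fails for large $n$.

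**Example 4.5.** The spaces $\ell_1$, $L_1[0,1]$ and $C[0,1]$ carry admissible triples, although none is homeomorphic to its dual. The space $\ell_\infty$ carries none, since it has cardinality $\mathfrak c$ while its dual has cardinality $2^{\mathfrak c}$.

## 5. Variational inclusion problems

Theorem 4.2 asserts no continuity of $H$, and none of $\eta$ off the diagonal. To solve the inclusion $0\in S(x,y)+T(\psi(x))$ with $y\in M(x)$, [1, Theorem 4.7] assumes in addition that $H$ is Lipschitz and that the modulus of smoothness of $X$ satisfies $\rho_X(t)\le ct^2$. A short differentiation argument shows that these assumptions change the answer completely.

**Theorem 5.1.** *Suppose that $\rho_X(t)\le ct^2$, that $\eta$ is $\gamma$-Lipschitz, and that $H:X\to X^*$ is $r$-strongly $\eta$-monotone and $s$-Lipschitz. Then $X$ is isomorphic to a Hilbert space.*

*Proof.* As in Theorem 4.2,
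$$\frac r\gamma\|x-y\|\le\|H(x)-H(y)\|\le s\|x-y\|.$$
The space $X^*$ is reflexive, and a Lipschitz map from a finite-dimensional space into a reflexive space is differentiable almost everywhere [3]. Differentiating the restriction of $H$ to a finite-dimensional subspace $F\subseteq X$ gives a linear map $A:F\to X^*$ with $(r/\gamma)\|x\|\le\|Ax\|\le s\|x\|$.

The bound on $\rho_X$ implies that $X$ has type $2$, and hence that $X^*$ has cotype $2$ [3]. The constants of the embeddings $A$ do not depend on $F$, so $X$ also has cotype $2$. By Kwapień's theorem [12], a space of type $2$ and cotype $2$ is isomorphic to a Hilbert space. ∎

**Remark 5.2.**

(a) For $\eta(x,y)=x-y$, Borchard and Wachsmuth [4, Theorem 2.6] reached the same conclusion with no assumption on $\rho_X$, also by differentiation and Kwapień's theorem. For general $\eta$ the assumption cannot be dropped. The space $\ell_4\oplus\ell_{4/3}$ is isomorphic to its dual, and Lemma 4.1 applies to a multiple of the isomorphism.

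(b) Theorem 5.1 does not cover the variant (b′) in [1, Remark 4.8], where $H$ is only strictly $\eta$-monotone.
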